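# Instance-Optimal Policy Learning through the Overestimation Bias

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many variants of Q-learning adjust the overestimation bias of the maximum, on the premise that each environment favors a certain amount of it. We determine how this bias relates to the quality of the learned policy in every finite discounted Markov decision process, with no assumption on action gaps or ties. Let $B_n$ be the overestimation bias of the empirical model built from $n$ samples per state-action pair, and perturb each row of the transition kernel randomly by one standard error. The least expected regret of any learner, even one that knows the unperturbed model, is then $B_n-B_{2n}$, and hence lies between $0.29B_n$ and $B_n$. The uncorrected greedy policy reaches this level at eight times the sample size, and it is locally minimax optimal at every model up to universal constants. These statements hold up to a remainder of order $(1-\gamma)^{-2}/n$ times one logarithm. Lastly, we construct environments in which adjusting the bias gains as much as this remainder.

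## 1 Introduction

The optimal value of a Markov Decision Process (MDP) is a maximum over policies. When the transition kernel is replaced by an estimate, the maximum selects favorable errors, and the value is overestimated. Q-learning [1] inherits this bias. Double Q-learning [2] and Maxmin Q-learning [3] were designed to counter it, and the 2RA Q-learning of Schmitt-Förster and Sutter [4] makes it adjustable through averaging and a robust penalty.

The purpose of such adjustments is a better policy. The authors of [4] attribute their gains to an intrinsic tendency of environments to favor over- or underestimation, and they close by noting that this tendency has no rigorous analysis. Two questions arise. What does the bias of an environment say about the policies that can be learned in it? And how much can an adjustment tailored to the environment gain?

We answer both for a given sampling design. The bias measures the statistical difficulty of the environment for *every* learner. To leading order, no adjustment saves more than a universal factor in sample size, once it has to work in nearby environments as well.

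**Related Work.** The worst-case sample complexity of policy learning is known [5], and planning in the empirical model attains it [6, 7]. These bounds do not distinguish easy environments from hard ones. Khamaru et al. [8] obtain local minimax bounds for estimating the optimal Q-function, a task that can be hard even when choosing a policy is trivial. Yin and Wang [9] bound the regret of pessimistic value iteration by variances along an optimal policy, without using the action gaps. Wang, Blanchet and Glynn [10] derive minimax regret rates for structured classes.

For two actions, the greedy rule is locally asymptotically minimax [11]. For batch bandits, Xiao et al. [12] show that the worst-case criterion does not separate optimistic, greedy and pessimistic rules, and that no rule is optimal at each single instance. Zhang and Xie [13] describe how ties affect the bias of Q-learning. We know of no earlier characterization of the local regret of a general MDP up to universal constants.

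Several of our tools are borrowed. Writing a Bayes regret as a difference of two optimal values is classical preposterior analysis [14], and Smith and Winkler [15] treat overestimation from this viewpoint. With known dynamics and Gaussian reward noise, our identity is an elementary instance of it. Comparing optimal values at two noise levels is used in [16, 17] to debias in-sample performance. We also use the total-variance argument of [5] and the absorbing-state construction of [6]. The main technical work here is to handle unknown transitions at finite sample sizes, with a remainder that is free of gaps and logarithmic in the number of states.

**Contribution.** Up to the remainder just mentioned, we show the following.

- The least possible regret near any MDP equals the amount by which doubling the data reduces overestimation, see Theorem 3.1.
- The greedy policy matches this regret at eight times the sample size, see Theorem 3.2. A model-free Q-learning scheme also has regret bounded by the bias, with a larger remainder, see Corollary 3.1.
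- The greedy policy is locally minimax optimal at every MDP, up to universal constants, see Theorem 3.3.
- At the scale of the remainder, preferences for under- and overestimation both exist, see Proposition 4.1.

## 2 Problem Setting

Consider an MDP $(\mathcal S,\mathcal A,P,r,\gamma,s_0)$ with finite state and action spaces. Let $\mathcal X=\mathcal S\times\mathcal A$ and $H=1/(1-\gamma)$. The reward $r:\mathcal X\to[0,1]$ is known, and the kernel $P=(P_x)_{x\in\mathcal X}$ is not. Policies are stationary and may be randomized.

For $v\in\mathbb R^{\mathcal S}$, we write $P_xv$ and $\mathrm{Var}_x(v)$ for its mean and variance under $P_x$, and $\|v\|$ for its maximum norm. We regard $v$ as a function on $\mathcal X$ through $v(s,a)=v(s)$. The discounted occupancy $d^\pi_s(x)=\sum_{t\ge0}\gamma^t\,\mathbb P^\pi_s(X_t=x)$ satisfies

$$\langle d^\pi_s,1\rangle=H,\qquad \langle d^\pi_s,\,v-\gamma Pv\rangle=v(s). \tag{1}$$

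Let $V^\star,Q^\star$ be the optimal value functions, $\Delta=V^\star-Q^\star\ge0$ the gaps, and $J(P)=V^\star(s_0)$. With $d^\pi=d^\pi_{s_0}$, the *regret* of a policy is

$$\ell_P(\pi)=J(P)-V_P^\pi(s_0)=\langle d^\pi,\Delta\rangle .$$

A design is a vector $n=(n_x)$ of positive integers, and the data are $n_x$ independent successors of each pair $x$. A *learner* is any randomized map from the data to a policy. Successive transitions out of a pair are independent draws from its row. Hence any method that uses at most $n_x$ transitions out of each $x$ along a trajectory is a learner in this sense, including those of [1–4] with any tuning.

Let $\widehat P_n$ be the empirical kernel. The *greedy policy* $\widehat\pi_n$ maximizes the optimal Q-function of $\widehat P_n$ in every state, with arbitrary tie-breaking. This Q-function is the limit of uncorrected Q-learning when the data are replayed. The overestimation bias and the greedy regret are

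$$B_n(P)=\mathbb E\,J(\widehat P_n)-J(P),\qquad G_n(P)=\mathbb E\,\ell_P(\widehat\pi_n).$$

At a single kernel, a tailored learner can output an optimal policy without looking at the data. A benchmark must therefore involve nearby kernels. Draw $P'$ with independent Dirichlet rows

$$P'_x\sim\mathrm{Dir}(n_xP_x) \tag{2}$$

on the supports of the $P_x$. Each $P'_xv$ has mean $P_xv$ and variance $\mathrm{Var}_x(v)/(n_x+1)$, so this is a perturbation by one standard error. With data of design $n$ drawn from $P'$, define

$$R_n(P)=\inf_{\widehat\pi}\ \mathbb E\,\ell_{P'}(\widehat\pi),\qquad \overline G_n(P)=\mathbb E\,G_n(P').$$

The infimum is over all learners. They may depend on $P$, so they can use whatever bias suits $P$ best. We omit the argument $P$ when it is clear.

Finally, set

$$\underline n=\min_x n_x,\qquad L=\log(3|\mathcal X|\underline n),\qquad \delta_n=\frac{H^2L}{\underline n}.$$

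All constants $c,C$, including those in $O(\cdot)$ and $\lesssim$, are universal. Except in Section 4, we assume $\underline n\ge C_0HL$ for a large universal $C_0$. Otherwise $\delta_n\gtrsim H$, which is the whole range of values. The assumption is inherited by $kn$ for integers $k\ge1$, and $\delta_{kn}\le\delta_n$.

## 3 Regret through Overestimation

We compare both bias and regret with one Gaussian quantity. For $z,\tilde\sigma\in\mathbb R^{\mathcal X}$, let

$$h(z)=\max_\pi\,\langle d^\pi,z-\Delta\rangle,\qquad w(\tilde\sigma)=\mathbb E\,h(\tilde\sigma Z),$$

where $Z$ has independent standard normal entries and the product is entrywise. Put

$$\sigma_x=\gamma\sqrt{\mathrm{Var}_x(V^\star)/n_x},\qquad b(t)=w(t\sigma).$$

The function $h$ is convex and $H$-Lipschitz, with $h(0)=0$. Thus $w$ is convex, even in each coordinate, and zero at the origin. It follows that $w$ is nonnegative and nondecreasing in each coordinate on $\mathbb R_+^{\mathcal X}$, and that

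$$w(t\tilde\sigma)\le t\,w(\tilde\sigma)\qquad\text{for }0\le t\le1. \tag{3}$$

We need three types of random distributions around a distribution $p$. Each has integer parameters and a variance factor $\kappa$:

- (E) the empirical distribution of $m$ draws from $p$, with $\kappa=1/m$;
- (D) a draw $W\sim\mathrm{Dir}(ap)$, with $\kappa=1/a$;
- (U) the empirical distribution of $m$ draws from such a $W$, with $\kappa=1/a+1/m$.

A *perturbation* of $P$ is a random kernel of the form

$$\widetilde P_x=(1-\lambda)P_x+\lambda\,\tilde p_xK_x .$$

Here $\lambda\in[0,1]$, the $\tilde p_x$ are independent distributions of these types around $P_x$ with all parameters at least $\underline n$, and the $K_x$ are stochastic matrices with $P_xK_x=P_x$. By default $\lambda=1$ and $K_x=I$; other matrices are needed only for Theorem 3.3. The *scale* of the perturbation is

$$\tilde\sigma_x=\gamma\lambda\sqrt{\kappa_x\,\mathrm{Var}_x(K_xV^\star)}.$$

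**Lemma 3.1 (Linearization).** *Let $\widetilde P$ be a perturbation with scale $\tilde\sigma$. Put $\xi=\gamma(\widetilde P-P)V^\star$ and $\eta(\pi)=h(\xi)-\langle d^\pi,\xi-\Delta\rangle$.*

*(i) We have $\mathbb E\,J(\widetilde P)=J(P)+w(\tilde\sigma)+O(\delta_n)$.*

*(ii) Every random policy $\widehat\pi$ satisfies*

$$\mathbb E\,\ell_P(\widehat\pi)\le w(2\tilde\sigma)-2w(\tilde\sigma)+2\,\mathbb E\,\eta(\widehat\pi)+C\delta_n.$$

*(iii) If $\widehat\pi$ is greedy for $\widetilde P$, then $\mathbb E\,\eta(\widehat\pi)\lesssim\delta_n$.*

The proof is in Appendix A. The linearization in [4] fixes a unique optimal policy. Ours keeps the maximum over policies, and therefore keeps the bias. In particular, part (i) gives

$$B_{kn}=b(1/\sqrt k)+O(\delta_n)\qquad\text{for all integers }k\ge1. \tag{4}$$

### 3.1 Least Possible Regret

**Theorem 3.1 (Regret identity).** *For every MDP and every design,*

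$$R_n=B_n-B_{2n}+O(\delta_n).$$

*Moreover,*

$$\Big(1-\tfrac1{\sqrt2}\Big)B_n-C\delta_n\ \le\ R_n\ \le\ B_n+C\delta_n .$$

The proof uses the following fact about the value of a fixed policy under a Dirichlet law.

**Lemma 3.2 (Posterior value).** *Let $W_x\sim\mathrm{Dir}(m_xq_x)$ be independent, where the $q_x$ are distributions, and let the $K_x$ be stochastic matrices. Put $P'_x=W_xK_x$ and $\overline P_x=q_xK_x$. Then every policy $\pi$ satisfies*

$$\big|\mathbb E\,V^\pi_{P'}(s_0)-V^\pi_{\overline P}(s_0)\big|\le H^2/\min_x m_x .$$

*Proof.* For $W\sim\mathrm{Dir}(mq)$, we use the integration-by-parts formula

$$\mathbb E\big[f(W)\,(W-q)v\big]=\tfrac1m\,\mathbb E\,\mathrm{Cov}_W\big(v,\nabla f(W)\big). \tag{5}$$

For a monomial $f$ with exponent vector $k$ and degree $|k|$, both sides equal $\mathbb E f(W)\cdot(k^\top v-|k|\,qv)/(m+|k|)$. The formula extends to smooth $f$ by polynomial approximation.

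Let $v=V^\pi_{\overline P}$, and let $d'$ be the occupancy of $\pi$ under $P'$. By (1),

$$V^\pi_{P'}(s_0)-v(s_0)=\gamma\sum_x d'(x)\,(W_x-q_x)K_xv. \tag{6}$$

Fix $x=(s,a)$. Let $g(s')$ be the expectation of $\gamma^T$ under $(P',\pi)$ started at $s'$, where $T\ge0$ is the hitting time of $s$. Then $0\le g\le1$, and $g$ does not depend on the rows at $s$. Summing over returns to $s$ gives

$$d'(x)=\frac{\pi(a|s)\,g(s_0)}{D},\qquad D=1-\gamma\sum_{a'}\pi(a'|s)P'_{s,a'}g\ \ge\ 1-\gamma .$$

The gradient of $d'(x)$ in $W_x$ is $d'(x)\,\gamma\pi(a|s)K_xg/D$. Since $0\le v\le H$ and $1-g\ge0$,

$$\pi(a|s)\,\big|\mathrm{Cov}_{W_x}(K_xv,K_xg)\big|\le H\,\pi(a|s)\,P'_x(1-g)\le HD .$$

Apply (5) conditionally on the other rows. The expectation of the $x$-th summand in (6) is then at most $H\,\mathbb E\,d'(x)/m_x$ in absolute value. Summing over $x$ completes the proof. ∎

*Proof of Theorem 3.1.* We allow general matrices $K_x$ with $P_xK_x=P_x$. Let the true kernel be $P'_x=W_xK_x$ with independent $W_x\sim\mathrm{Dir}(n_xP_x)$, and let the learner observe $n_x$ draws from each $W_x$. Denote the least expected regret by $R^K$, so that $R^I=R_n$. Put $\sigma^K_x=\gamma\sqrt{\mathrm{Var}_x(K_xV^\star)/n_x}$.

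Let $\widehat W_x$ be the empirical distribution of the draws. Given the data, the $W_x$ are independent with laws $\mathrm{Dir}(2n_xq_x)$, where $q_x=(P_x+\widehat W_x)/2$. The posterior mean of $P'_x$ is

$$\overline P_x=\tfrac12P_x+\tfrac12\widehat W_xK_x .$$

By Lemma 3.2, the posterior expected value of any policy is within $H^2/(2\underline n)$ of its value under $\overline P$. Maximizing over the policy gives

$$R^K=\mathbb E\,J(P')-\mathbb E\,J(\overline P)+O(\delta_n).$$

The kernel $P'$ is a perturbation of type (D) with scale $\sigma^K$. The kernel $\overline P$ is of type (U) with $\lambda=1/2$ and $\kappa_x=2/n_x$, so its scale is $\sigma^K/\sqrt2$. Lemma 3.1(i) yields

$$R^K=w(\sigma^K)-w(\sigma^K/\sqrt2)+O(\delta_n). \tag{7}$$

For $K_x=I$, this reads $R_n=b(1)-b(1/\sqrt2)+O(\delta_n)$. Both assertions now follow from (4), since $0\le b(1/\sqrt2)\le b(1)/\sqrt2$ by (3). ∎

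**Remark 3.1 (Sample complexity).** Since $1/\sqrt{12}<1-1/\sqrt2$, equations (3) and (4) give

$$B_{12n}-C\delta_n\le R_n\le B_n+C\delta_n.$$

Up to the remainder, the sample size needed for a given regret is thus within a factor 12 of the sample size at which the bias falls to that level.

**Remark 3.2 (Averaging).** Let $\widehat P^{(1)},\widehat P^{(2)}$ be independent empirical kernels of design $n$. The observable quantity

$$\tfrac12\big(J(\widehat P^{(1)})+J(\widehat P^{(2)})\big)-J\big(\tfrac12\widehat P^{(1)}+\tfrac12\widehat P^{(2)}\big)$$

has expectation $B_n-B_{2n}$. So the overestimation removed by averaging two estimates before maximizing is, in expectation, the least possible regret up to $O(\delta_n)$.

### 3.2 Regret of the Greedy Policy

The learner that attains $R_n$ uses $P$. We now show that the greedy policy, which has no parameters, is nearly as good.

**Theorem 3.2 (Greedy policy).** *For every MDP and every design:*

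*(i) $G_{4n}\le B_n-2B_{4n}+C\delta_n$, and in particular $G_{4n}\le B_n+C\delta_n$;*

*(ii) $\overline G_{8n}\le R_n+C\delta_n$.*

In (ii), each side is evaluated under the perturbation (2) for its own design.

*Proof.* The kernel $\widehat P_{4n}$ has scale $\sigma/2$. Lemma 3.1(ii) and (iii) give $G_{4n}\le b(1)-2b(1/2)+C\delta_n$. Assertion (i) follows from (4) and $b\ge0$.

For (ii), draw $P'_x\sim\mathrm{Dir}(8n_xP_x)$. Assertion (i) holds for every kernel, so we may apply it at $P'$ with design $2n$:

$$\overline G_{8n}(P)\le\mathbb E\,B_{2n}(P')-2\,\mathbb E\,B_{8n}(P')+C\delta_n .$$

As a perturbation of $P$, the kernel $P'$ has scale $\sigma/\sqrt8$. Its empirical kernels of designs $2n$ and $8n$ are perturbations of $P$ of type (U), with scales $\sqrt{5/8}\,\sigma$ and $\sigma/2$. By Lemma 3.1(i) and the monotonicity of $b$,

$$\begin{aligned}
\overline G_{8n}&\le b\big(\sqrt{5/8}\big)-2b(1/2)+b\big(1/\sqrt8\big)+C\delta_n\\
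&\le b\big(\sqrt{5/8}\big)-b(1/2)+C\delta_n .
\end{aligned}$$

The interval $[1/2,\sqrt{5/8}]$ has length below $0.291$. The interval $[1/\sqrt2,1]$ has length above $0.292$, and each of its endpoints exceeds the corresponding endpoint of the first. Since $b$ is convex and nondecreasing, its increment over the first interval is at most its increment over the second. By (7), the latter is $R_n+O(\delta_n)$. ∎

**Remark 3.3 (Comparison with earlier bounds).** Inequality (11) below gives $b(1)\lesssim\sqrt{H^3L/\underline n}$. Theorem 3.2(i) therefore contains the worst-case rate of [6, 7], in expectation at the initial state. The bound can be far smaller. If only one state offers a choice, between two tied actions with policies $\pi$ and $\pi'$, then $b(1)=\|\sigma(d^\pi-d^{\pi'})\|_2/\sqrt{2\pi}$. Variance bounds of the type in [9] involve the $\ell_1$ quantity $\langle d^\pi,\sigma\rangle$ instead.

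Storing the empirical kernel is not necessary. We combine phased Q-learning [18] with the recentering step of variance-reduced Q-learning [19].

**Corollary 3.1 (Model-free learning).** *There is a learner that stores $O(|\mathcal X|)$ numbers, reads at most $6n_x$ samples of each pair once each, and has expected regret at most $B_n(P)+CH^5L^2/\underline n$ at every $P$.*

*Proof.* We may assume $\underline n\ge CH^3L^2$, as the claim is trivial otherwise. Let $T=\lceil2HL\rceil$ and $m=\lfloor\underline n/T\rfloor$. Each use of $\check P$ below is a fresh empirical kernel with $m$ samples per pair, and $V_j(s)=\max_aQ_j(s,a)$.

First run $T$ steps of $Q_{j+1}=r+\gamma\check PV_j$ from $Q_0=0$, and call the resulting value function $\overline V$. Then compute $\widehat P_{4n}\overline V$ once, from fresh samples. Finally, restart from $V_0=\overline V$, run $T$ steps of

$$Q_{j+1}=r+\gamma\widehat P_{4n}\overline V+\gamma\check P(V_j-\overline V),$$

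and output a policy $\widehat\pi$ that is greedy for $Q_T$. All products are running averages, so no kernel is stored.

Let $\xi=\gamma(\widehat P_{4n}-P)V^\star$, and let $Q^\circ,V^\circ$ be optimal for the kernel $P$ with reward $r+\xi$. In the last stage,

$$Q_{j+1}-Q^\circ=\gamma(\widehat P_{4n}-P)(\overline V-V^\star)+\gamma(\check P-P)(V_j-\overline V)+\gamma P(V_j-V^\circ).$$

Each empirical kernel is applied to vectors $v$ that are independent of it. By Hoeffding's inequality, with probability $1-O(1/\underline n)$ all the resulting errors are at most $\omega\|v\|$, where $\omega=C\sqrt{L/m}\le1/(2H)$.

On this event, contraction gives $\|\overline V-V^\star\|+\|V^\circ-V^\star\|\lesssim H^2\omega$, and so

$$\|Q_{j+1}-Q^\circ\|\le(\gamma+\omega)\|V_j-V^\circ\|+CH^2\omega^2.$$

Hence $\|Q_T-Q^\circ\|\lesssim H^3\omega^2$. The quantity $\eta(\widehat\pi)$ is the regret of $\widehat\pi$ under the reward $r+\xi$, so

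$$\eta(\widehat\pi)\le2H\|Q_T-Q^\circ\|\lesssim H^5L^2/\underline n.$$

Off the event, $\eta\lesssim H^2$. Lemma 3.1(ii) and (4) conclude the proof. ∎

### 3.3 Local Minimax Optimality

When the state space is large, a Dirichlet row can be far from $P_x$ in total variation. The lower bound does not rely on this. For a large universal $C_1$, consider the Hellinger neighborhood

$$\mathcal N_n(P)=\Big\{P':\ \sum_{s}\Big(\sqrt{P'_x(s)}-\sqrt{P_x(s)}\Big)^2\le\frac{C_1L}{n_x}\ \text{ for all }x\Big\}.$$

The local minimax regret is

$$M_n(P)=\inf_{\widehat\pi}\ \sup_{P'\in\mathcal N_n(P)}\mathbb E\,\ell_{P'}(\widehat\pi),$$

where the data have design $n$ and are drawn from $P'$.

**Theorem 3.3 (Local minimax optimality).** *For every MDP and every design,*

$$M_n\ge\tfrac13B_{2n}-C\delta_n\qquad\text{and}\qquad G_{8n}\le3M_n+C\delta_n .$$

*Proof.* Fix $x$, and let $f=V^\star-P_xV^\star$ and $j_0=\lceil\log_2\underline n\rceil$. Partition the support of $P_x$ into the central cell $\{|f|\le2^{-j_0}H\}$ and the cells

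$$\{2^{-j}H<\pm f\le2^{1-j}H\},\qquad j=1,\dots,j_0.$$

Let $K_x$ resample a state from $P_x$ conditioned on its cell, and fix states outside the support. Then $P_xK_x=P_x$.

On a noncentral cell, the conditional variance of $f$ is at most a quarter of the conditional mean of $f^2$. On the central cell, it is at most $(H/\underline n)^2$. Hence

$$\mathrm{Var}_x(K_xV^\star)\ge\tfrac34\mathrm{Var}_x(V^\star)-(H/\underline n)^2,\qquad\text{so}\qquad \sigma^K_x\ge\tfrac{\sqrt3}2\sigma_x-H/\underline n .$$

Since $w$ is monotone and $O(H\sqrt L)$-Lipschitz, $w(\sigma^K)\ge b(\sqrt3/2)-C\delta_n$. By (7) and two uses of (3),

$$R^K\ge\Big(1-\tfrac1{\sqrt2}\Big)\sqrt{\tfrac32}\;b\big(1/\sqrt2\big)-C\delta_n\ge\tfrac13B_{2n}-C\delta_n. \tag{8}$$

It remains to locate $P'_x=W_xK_x$. Its conditional laws on the cells are those of $P_x$, so only the cell masses contribute to the Hellinger distance. If $p_j$ are the cell masses of $P_x$, those of $P'_x$ are $\Gamma_j/\sum_i\Gamma_i$ with independent $\Gamma_j\sim\mathrm{Gamma}(n_xp_j)$. The inequality $\big\|y/\|y\|_2-z/\|z\|_2\big\|_2\le2\|y-z\|_2/\|z\|_2$ bounds the squared distance by

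$$\frac4{n_x}\sum_j\big(\sqrt{\Gamma_j}-\sqrt{n_xp_j}\big)^2 .$$

A variable $\Gamma\sim\mathrm{Gamma}(a)$ satisfies the standard tail bound

$$-\sqrt{2au}\le\Gamma-a\le\sqrt{2au}+u\quad\text{with probability at least }1-2e^{-u}, \tag{9}$$

and on this event $(\sqrt\Gamma-\sqrt a)^2\le2u$. The sum thus has $O(L)$ independent terms with uniformly exponential tails. A Chernoff bound and a union bound over $x$ show that $P'\in\mathcal N_n(P)$ with probability at least $1-1/\underline n$.

Draws from $P'_x$ can be simulated from draws from $W_x$. Every learner therefore has average regret at least $R^K$ under this prior. Regret is at most $H$, so $M_n\ge R^K-H/\underline n$, and (8) gives the first assertion. The second follows from Theorem 3.2(i) with design $2n$. ∎

In particular, let $\mathcal P$ be *any* class of kernels. The worst-case greedy regret over $\mathcal P$ at design $8n$ is at most three times the minimax regret over $\bigcup_{P\in\mathcal P}\mathcal N_n(P)$ at design $n$, plus $C\delta_n$.

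## 4 Environments with a Bias Preference

We now show that preferences do exist at the scale of the remainder. Let $\gamma\ge1/2$, let there be $A\ge2$ actions, and let all counts equal $n\ge H\log A$. Put $m=8n$ and $p=(\log A)/(2m)$, and fix any $0<\rho\le Hp/36$.

There are two states. The process starts in state 1, and state 2 is absorbing. In state 1, a *safe* action stays there and pays $1/2$. Every other action is *risky*: it exits to state 2 with probability $p$ and stays otherwise.

- **Trap.** Risky actions pay $1/2+\rho$, and state 2 pays $0$.
- **Prize.** Here $A=2$, the risky action pays $1/2-\rho$, and state 2 pays $1$.

**Proposition 4.1 (Second-order preferences).** *In both environments, $\overline G_{8n}\ge cH^2(\log A)/n$. If the risky rewards are lowered by $2\rho$ in the trap, or raised by $2\rho$ in the prize, before planning in the empirical model, then the regret is at most $\rho H$ for all exit probabilities. In particular, $R_n\le\rho H$.*

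*Proof.* Consider a risky action with exit probability $q$. The safe value minus the risky value in the trap, and the reverse difference in the prize, both equal

$$\psi(q)=\frac{\gamma qH/2-\rho}{1-\gamma+\gamma q}\ \ge\ -\rho H .$$

The adjusted learner always plays safe in the trap and risky in the prize. This proves the upper bounds.

Under the perturbation for design $m$, a given risky action shows no exit in its $m$ samples with probability at least $(1-p)^m\ge1/A$, by Jensen's inequality. Some risky action therefore shows no exit with probability at least $1-(1-1/A)^{A-1}\ge1/2$. On this event, the greedy policy takes such an action in the trap and takes the safe action in the prize.

Given the data, the exit probability $q$ of that risky action has law $\mathrm{Beta}(mp,2m-mp)$. Its mean is $p/2$, and its second moment is at most $p^2$ because $mp\ge1/3$. By the Paley–Zygmund inequality, $q\ge p/4$ with probability at least $1/16$. Since $Hp\le1/16$, we then have

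$$\psi(q)\ge H^2p/18-\rho H\ge H^2p/36.$$

Regret is nonnegative in all other cases, so $\overline G_{8n}\ge H^2p/1152$. ∎

For $A=n$, the lower bound has order $\delta_n$, while $\rho$ is arbitrarily small. The remainder in Theorem 3.2(ii) therefore cannot be improved in general, including its logarithm.

## 5 Discussion and Conclusion

The overestimation bias of an environment determines the least regret that any learner can achieve near it, and the greedy policy achieves that regret with a constant multiple of the data. Thus a bias preference that withstands perturbations of one standard error is worth at most a universal factor in sample size, plus a second-order term.

Constant-factor gains remain possible, and they may matter in practice. Our upper bounds concern the greedy policy and the scheme of Corollary 3.1. They do not say that one-pass Q-learning with a given step size is efficient, so an adjustment can still speed up its early iterations, as observed in [4]. The design is fixed, which leaves out the effect of optimism on exploration.

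Pessimism also retains its role when the optimal policy is known to be well covered by the data. That knowledge need not survive a perturbation of the poorly covered rows, and $\delta_n$ is large when some pair is barely visited. Extending the regret identity to such partial coverage, and to designs chosen adaptively, remains open.

## A Linearization Results

We use the following special case of Sakhanenko's theorem.

**Lemma A.1 ([20]).** *Let $X_1,\dots,X_m$ be independent and centered, with $\mathbb E\big[|X_j|^3e^{|X_j|/\tau}\big]\le\tau\,\mathbb EX_j^2$ for all $j$. Put $\nu^2=\sum_j\mathbb EX_j^2$. Their sum $S$ can be coupled with a standard normal $Z$ so that*

$$\mathbb E\exp\big(c\,|S-\nu Z|/\tau\big)\le1+\nu/\tau,$$

*where $c>0$ is universal.*

The cost is convex in the difference, so the quantile coupling may be used. In particular, the coupling can be chosen measurably in any parameter of the law.

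**Lemma A.2 (One row).** *Let $\tilde p$ be of type (E), (D) or (U) around $p$, with all parameters at least $k$. For every $v\in\mathbb R^{\mathcal S}$ there is a coupling with a standard normal $Z$ such that, for each $u\ge\log(3k)$, with probability at least $1-Ce^{-u}$,*

$$\Big|(\tilde p-p)v-\sqrt{\kappa\,\mathrm{Var}_p(v)}\,Z\Big|\lesssim\|v\|\,u/k .$$

*Consequently, with probability at least $1-Ce^{-u}$,*

$$|(\tilde p-p)v|\lesssim\sqrt{\mathrm{Var}_p(v)\,u/k}+\|v\|\,u/k. \tag{10}$$

*Proof.* Normalize $\|v\|=1$, and let $f=v-pv$ and $\varsigma^2=pf^2$. Each estimate below holds with probability $1-O(e^{-u})$. One such estimate is $|Z|\lesssim\sqrt u$, which gives (10) from the first claim. It also makes the first claim trivial for $u>k/16$, so assume $u\le k/16$. Note that $(u+\log 3m)/m\le2u/k$ for all $m\ge k$.

*Type (E).* The summands are bounded by 2, so Lemma A.1 applies with $\tau=100$. Markov's inequality bounds the coupling error of the average by $C(u+\log3m)/m$.

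*Type (D).* Write $W(s)=\Gamma_s/\Gamma$, with independent $\Gamma_s\sim\mathrm{Gamma}(ap(s))$ and $\Gamma=\sum_s\Gamma_s$. Then $S=\sum_s\Gamma_sf(s)$ is a sum of $a$ independent copies of $X=Y\cdot(W_1f)$, where $Y$ is standard exponential and independent of $W_1\sim\mathrm{Dir}(p)$. We have $\mathbb EX=0$ and $\mathbb EX^2=2\,\mathbb E(W_1f)^2=\varsigma^2$. Since $|W_1f|\le2$,

$$\mathbb E\big[|X|^3e^{|X|/100}\big]\le\mathbb E\big[Y^3e^{Y/2}\big]\,\mathbb EX^2=96\,\mathbb EX^2 .$$

Lemma A.1 gives $S/a=\varsigma Z/\sqrt a+O(u/k)$. By (9), $a/\Gamma=1+O(\sqrt{u/k})$. The claim follows because $(W-p)v=S/\Gamma$.

*Type (U).* Couple $Z$ with $W$ as above, and then apply the case (E) conditionally on $(W,Z)$. This gives an independent standard normal $Z'$ with

$$(\tilde p-p)v=\frac{\varsigma Z}{\sqrt a}+\sqrt{\frac{\mathrm{Var}_W(v)}m}\,Z'+O(u/k).$$

Apply (10) for type (D) to $f^2$, whose variance is at most $4\varsigma^2$. This gives $|Wf^2-\varsigma^2|\lesssim\varsigma\sqrt{u/k}+u/k$, and therefore $|\sqrt{Wf^2}-\varsigma|\lesssim\sqrt{u/k}$. Moreover,

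$$\Big|\sqrt{\mathrm{Var}_W(v)}-\sqrt{Wf^2}\Big|\le|Wf|\lesssim\sqrt{u/k}.$$

Replacing $\sqrt{\mathrm{Var}_W(v)}$ by $\varsigma$ thus costs $O(u/k)$. The remaining Gaussian has variance $\varsigma^2(1/a+1/m)$. ∎

*Proof of Lemma 3.1.* Put $\varepsilon=\sqrt{HL/\underline n}$. Then $\delta_n=H\varepsilon^2$, and $\varepsilon\le C_0^{-1/2}$ is as small as we need. Let $\widetilde V$ and $\widetilde\Delta$ be the optimal value function and the gaps of $\widetilde P$. Set

$$U=\widetilde V-V^\star,\qquad e=\gamma(\widetilde P-P)U .$$

All occupancies below refer to $P$, and $d$ stands for any $d^\pi_s$.

*Step 1: Total variance.* Suppose that $v-\gamma Pv\ge-z$ with $z\ge0$. By (1),

$$\langle d,\gamma Pv^2\rangle\le\langle d,v^2\rangle,\qquad \langle d,|v-\gamma Pv|\rangle\le\|v\|+2\langle d,z\rangle.$$

Hence

$$\langle d,\gamma^2\mathrm{Var}(v)\rangle\le\langle d,v^2-(\gamma Pv)^2\rangle\le2\|v\|\big(\|v\|+2\langle d,z\rangle\big).$$

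The Cauchy–Schwarz inequality gives

$$\Big\langle d,\ \gamma\sqrt{\mathrm{Var}(v)L/\underline n}\Big\rangle\le\sqrt2\,\varepsilon\big(\|v\|+\langle d,z\rangle\big). \tag{11}$$

*Step 2: Concentration.* For a state $s$ and $y\in[0,H]$, let $\widetilde V^{s,y}$ equal $y$ at $s$ and solve the Bellman optimality equation of $\widetilde P$ at all other states. This function takes values in $[0,H]$, is independent of the rows at $s$, and is 1-Lipschitz in $y$. It equals $\widetilde V$ when $y=\widetilde V(s)$.

Jensen's inequality gives $\mathrm{Var}_x(K_xv)\le\mathrm{Var}_x(v)$, so (10) holds for each row $\widetilde P_x$ with $k=\underline n$. For $x=(s,a)$, apply it with $u=2L$ to $V^\star$ and to $\widetilde V^{s,y}-V^\star$, for all $y$ in a grid of mesh $H/\underline n$. Then round $\widetilde V(s)$ to the grid. By a union bound, there is an event $\mathcal E$ of probability $1-O(1/\underline n)$ on which

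$$|(\widetilde P_x-P_x)v|\lesssim\sqrt{\mathrm{Var}_x(v)L/\underline n}+HL/\underline n\qquad\text{for all }x\text{ and }v\in\{V^\star,U\}. \tag{12}$$

*Step 3: The second-order term.* Subtracting the two Bellman equations gives

$$U-\gamma PU=\xi+e-\Delta+\widetilde\Delta. \tag{13}$$

We have $\widetilde\Delta\ge0$, with equality at the actions that are greedy for $\widetilde P$. So (1) yields

$$U(s)=\max_\pi\,\langle d^\pi_s,\xi+e-\Delta\rangle, \tag{14}$$

and every greedy policy of $\widetilde P$ attains the maximum.

Work on $\mathcal E$. Since $V^\star-\gamma PV^\star\ge0$, inequalities (11) and (12) give

$$\langle d,|\xi|\rangle\lesssim H\varepsilon. \tag{15}$$

By (13), we may also apply (11) to $v=U$ with $z=|\xi|+|e|+\Delta$. Together with (12) and (15), this gives

$$\langle d,|e|\rangle\lesssim\varepsilon\big(\|U\|+\langle d,|e|\rangle+\langle d,\Delta\rangle\big)+\delta_n .$$

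For small $\varepsilon$, the term $\varepsilon\langle d,|e|\rangle$ can be absorbed on the left.

Insert the resulting bound and (15) into (14). For an upper bound on $U(s)$, the term $C\varepsilon\langle d,\Delta\rangle$ is canceled by $-\langle d,\Delta\rangle$. For a lower bound, take a greedy policy of $P$, for which $\langle d,\Delta\rangle=0$. We obtain $\|U\|\lesssim H\varepsilon+\varepsilon\|U\|$, and hence $\|U\|\lesssim H\varepsilon$. Therefore

$$\langle d,|e|\rangle\lesssim\varepsilon\langle d,\Delta\rangle+\delta_n. \tag{16}$$

Now let $\pi$ attain either $h(\xi)$ or $h(\xi+e)=U(s_0)$. Both maxima are at least $-CH\varepsilon$, so (15) and (16) force $\langle d^\pi,\Delta\rangle\lesssim H\varepsilon$. Then (16) gives $\langle d^\pi,|e|\rangle\lesssim\delta_n$. Evaluating each objective at a maximizer of the other, we conclude that on $\mathcal E$,

$$|J(\widetilde P)-J(P)-h(\xi)|\lesssim\delta_n,\qquad \eta(\widehat\pi)\lesssim\delta_n\ \text{ for every }\widehat\pi\text{ greedy for }\widetilde P .$$

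Off $\mathcal E$, both quantities are $O(H^2)$, because $\|\xi\|\le H$. Both bounds therefore hold in expectation. This proves (iii).

*Step 4: Gaussian replacement.* Apply the coupling of Lemma A.2 to $K_xV^\star$, independently in each row. A union bound and integration over $u$ give

$$\mathbb E\|\xi-\tilde\sigma Z\|\lesssim HL/\underline n.$$

Since $h$ is $H$-Lipschitz, $\mathbb E\,h(j\xi)=w(j\tilde\sigma)+O(\delta_n)$ for $j=1,2$. With Step 3, this proves (i).

Finally, every policy satisfies

$$\ell_P(\pi)=\langle d^\pi,2\xi-\Delta\rangle-2\langle d^\pi,\xi-\Delta\rangle\le h(2\xi)-2h(\xi)+2\eta(\pi).$$

Taking expectations proves (ii). ∎
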